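\documentclass[11pt,leqno]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\qedbox}{\hfill\rule{0.09in}{0.09in}\medskip}
\newcommand{\eps}{\epsilon}
\newcommand{\Oh}{\mathcal O}
\newtheorem{theor}{Theorem}
\newtheorem{lemat}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{{\Large On evaluating polynomials with a backward error independent of the degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The divide-and-conquer algorithm of Smoktunowicz and Wr\'obel evaluates a polynomial of degree $N$ with a backward error of $\Oh(\log N)$ rounding units in the coefficients and one unit in a real argument. We remove the logarithm. The new algorithm works in the same model of arithmetic, has the same error in the argument, and its cost can be kept within any fixed percentage of the cost of Horner's rule for large $N$. We also prove matching lower bounds. With $N+k$ additions, $N^\alpha\le k\le N$, the least error in the coefficients attainable without divisions and branches is $\log_2(N/k)+\Oh(1)$ units, and the error in the argument cannot be reduced asymptotically. Analogous bounds for the coefficients are given for IEEE arithmetic. The appendix contains the error analysis of the summation method used.
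\end{abstract}

\noindent{\small\it AMS subject classification:} {\small 65G50, 65Y20.}

\section{Introduction}

Our purpose is to determine how accurately a polynomial
\begin{equation}\label{w}
w(z)=\sum_{n=0}^N a_nz^n,\qquad z,a_0,\dots,a_N\in\mathbb C,\quad N\ge1,
\end{equation}
can be evaluated at about the cost of Horner's rule.

Let $\eps$ be the machine precision. As in \cite{SW}, an algorithm is called componentwise backward stable with constants $A_N$ and $Z_N$ if the computed value has the form
\begin{equation}\label{stab}
\tilde w(z)=\sum_{n=0}^N[a_n(1+\mu_n)]\,[z(1+\beta)]^n,\qquad |\mu_n|\le A_N\eps,\quad |\beta|\le Z_N\eps .
\end{equation}
We also keep the arithmetic of \cite{SW}, which we call the {\it standard model}:
\begin{equation}\label{model}
\begin{aligned}
cfl(x\pm y)&=(x\pm y)(1+\delta),&\quad |\delta|&\le\eps,\\
cfl(xy)&=xy\,(1+\eta),& |\eta|&\le c\,\eps .
\end{aligned}
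\end{equation}
For real data the errors are real and $c=1$. For complex data one may take $c=1+\sqrt2$; we use only $1\le c\le3$. The data are represented exactly, and overflow and underflow are excluded. By {\it IEEE arithmetic} we mean the special case of binary rounding to nearest with an unbounded exponent range.

For Horner's rule $A_N\approx(c+1)N$ and $Z_N=0$ (Cf. \cite{Wil}, \cite{SW}), and for Goertzel's algorithm $A_N$ is of order $N^2$. Smoktunowicz and Wr\'obel \cite{SW} introduced the algorithm PEMA, which applies a basic method $W$ to pieces of length $s$ on $p$ levels, $N=s^p$. Their main theorem gives, to first order in $\eps$,
\begin{equation}\label{pema}
A_N=p\,(A_s+sc),\qquad Z_N=c,
\end{equation}
where $A_s$ is the constant of $W$. Since $ps\ge e\ln N$, this bound grows at least logarithmically, however accurate $W$ may be.

Later work obtained higher accuracy by leaving the model (\ref{model}). In IEEE arithmetic the rounding error of a sum or a product can be recovered exactly. The compensated Horner scheme of Graillat, Langlois and Louvet \cite{GLL} does so at every step. It attains $A_N=1+\Oh(N^2\eps)$ and $Z_N=0$ for real data, but takes about $21N$ operations instead of $2N$ (Cf. \cite{LL}), or roughly half as many with a fused multiply-add. There are versions for complex data \cite{GM} and for Goertzel's algorithm \cite{Li}. For $z=1$, that is, for summation, Kahan's method \cite{Kah} has a bounded constant, and Blanchard, Higham and Mary \cite{BHM} showed that blocking makes its extra cost small.

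We propose the algorithm PEAP (Polynomial Evaluation with Averaged Powers). It has an integer parameter $q\ge0$, and with three levels it satisfies (\ref{stab}) in the standard model with
\[
A_N=q+12c+9,\qquad Z_N=c
\]
to first order, using
\[
N+\Oh(N^{2/3})\ \mbox{ multiplications},\qquad (1+3\cdot2^{-q})N+\Oh(N^{2/3})\ \mbox{ additions}
\]
(Theorem 1). The terms of higher order increase $A_N$ by at most $1$ for all $N$ up to a constant multiple of $\eps^{-3/2}$. To our knowledge, no bound independent of $N$ was previously known in the model (\ref{model}), and none was known in IEEE arithmetic at nearly the cost of Horner's rule.

The difficulty lies in the powers of $z$. In the model (\ref{model}) the term $a_Nz^N$ cannot be formed with a relative error much below $N\eps$. We therefore compute powers that are all within $\Oh(\eps)$ of the exact powers of {\it one} perturbed argument. This is done by taking for the $n$th power the mean of the products of the $k$th and the $(n-k)$th.

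Section 4 shows that the result is optimal among programs without divisions and branches. In the standard model $Z_N\ge1-A_N/N$ to first order (Theorem 3), and $N+k$ additions force $A_N\ge\log_2\frac N{k+1}-4$, whatever the number of multiplications (Theorem 4). In IEEE arithmetic a simpler variant of PEAP has $Z_N=0$ (Theorem 2), and half of the last lower bound remains valid for programs that are linear in the coefficients. The compensated Horner scheme keeps a smaller constant than ours, at its higher cost.

Lower bounds on the cost of stable algorithms were studied by Miller \cite{Mil}. Viten'ko \cite{Vit} proved that pairwise summation is optimal in a weaker model of arithmetic, where compensation is impossible. Theorem 4 allows both compensation and a perturbation of $z$.

Subtractions are counted as additions. Outside section 4, all constants implied by $\Oh(\cdot)$ are absolute; in particular they do not depend on $N$.

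\section{Classical summation schemes}

We need a combination of pairwise and compensated summation. It belongs to the class of blocked methods of \cite{BHM}; the loop is the variant of Kahan's method in which the corrections are accumulated separately (Cf. \cite{Hig}, section 4.3).

\bigskip
\noindent{\large\bf Algorithm 1 (summation with parameter $q$)}
\begin{flushleft}
split $x_1,\dots,x_J$ into $b$ consecutive blocks of length $2^q$ (the last may be shorter)\\
compute the block sums $y_1,\dots,y_b$ by pairwise summation\\
$\sigma_1:=y_1$\\
for \hskip.2cm $i=2,\dots,b$\\
\hskip.8cm $\sigma_i:=\sigma_{i-1}+y_i$\\
\hskip.8cm $\rho_i:=y_i-(\sigma_i-\sigma_{i-1})$\\
end\\
$S:=\sigma_b+(\rho_2+\dots+\rho_b)$ \hskip.4cm ($S:=y_1$ if $b=1$)
\end{flushleft}

The number of additions is $J-1+3(b-1)$. Bounds of the following kind are known. A proof that uses only (\ref{model}) is given in the appendix.

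\begin{lemat}\label{sum}
If $J\le s$, $2^q\le s$ and $s\eps\le1$, then Algorithm 1 computes
\[
\tilde S=\sum_{j=1}^Jx_j(1+\theta_j),\qquad|\theta_j|\le(q+2)\eps+\Oh(s^2\eps^2).
\]
\end{lemat}

\section{A polynomial evaluation algorithm with averaged powers (PEAP)}

We first build a table of the powers $x,x^2,\dots,x^s$. The $n$th entry is kept as an unevaluated sum $h_n+l_n$, in which $l_n$ is a small correction. The input is a pair with $h_1+l_1=x$.

\bigskip
\noindent{\large\bf Algorithm 2 (averaged powers)}
\begin{flushleft}
for \hskip.2cm $n=2,\dots,s$\\
\hskip.8cm $g:=h_1h_{n-1}$\\
\hskip.8cm $\displaystyle d:=\frac1{n-1}\sum_{k=1}^{n-1}\big[(h_kh_{n-k}-g)+2h_kl_{n-k}\big]$\\
\hskip.8cm $h_n:=g+d$\\
\hskip.8cm $l_n:=d-(h_n-g)$\\
end
\end{flushleft}

The sum in $d$ is formed in the ordinary way. The numbers $1/(n-1)$ are constants, stored with relative error at most $\eps$. If $l_1=0$ and the arithmetic is exact, then $d=0$ and $h_n=x^n$.

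The polynomial is split on $p$ levels, as in PEMA. Let $s=2^r\ge2$, $N<s^p$ and $0\le q\le pr$. Put
\[
N_m=\lfloor N/s^m\rfloor,\qquad q_m=\min\{q,mr\}-\min\{q,(m-1)r\}.
\]
Then $N_p=0$, $0\le q_m\le r$ and $q_1+\dots+q_p=q$.

\bigskip
\noindent{\large\bf Algorithm 3 (PEAP)}
\begin{enumerate}
\item $(h_1^{(1)},l_1^{(1)}):=(z,0)$, \hskip.3cm $a_j^{(0)}:=a_j$ \ for \ $j=0,\dots,N$
\item
\begin{flushleft}
for \hskip.2cm $m=1,\dots,p$\\
\hskip.5cm compute $(h_n^{(m)},l_n^{(m)})$, $n=2,\dots,s$, by Algorithm 2\\
\hskip.5cm $(h_1^{(m+1)},l_1^{(m+1)}):=(h_s^{(m)},l_s^{(m)})$\\
\hskip.5cm for \hskip.2cm $j=0,\dots,N_m$\\
\hskip1cm $a_j^{(m)}:=a_{js}^{(m-1)}+\sum\limits_{k=1}^{s-1}a_{js+k}^{(m-1)}h_k^{(m)}$\\
\hskip.5cm end\\
end
\end{flushleft}
\item $w(z):=a_0^{(p)}$
\end{enumerate}
In $a_j^{(m)}$ the terms with $js+k>N_{m-1}$ are omitted. All the others, including $a_{js}^{(m-1)}$, are added by Algorithm 1 with parameter $q_m$.

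\subsection{Total cost of PEAP}

Step $n$ of Algorithm 2 takes $3n-1$ multiplications and $3n-1$ additions, so a table takes at most $2s^2$ of each. Level $m$ has $N_{m-1}+1$ terms, $N_m+1$ sums and $\lfloor N_{m-1}/2^{q_m}\rfloor+1$ blocks. Apart from the table it uses $N_{m-1}-N_m$ multiplications and
\[
N_{m-1}-N_m+3\big(\lfloor N_{m-1}/2^{q_m}\rfloor-N_m\big)
\]
additions. The bracket is zero as long as $q_m=r$. It equals $\lfloor N/2^q\rfloor-N_m$ for the first $m$ with $q_m<r$, and $N_{m-1}-N_m$ afterwards. Hence PEAP needs at most
\begin{equation}\label{cost}
N+2ps^2\ \mbox{ multiplications},\qquad N+3\lfloor N/2^q\rfloor+2ps^2\ \mbox{ additions}.
\end{equation}
If $s$ is the least power of two with $s^p>N$, then $2ps^2\le8pN^{2/p}$, which is $o(N)$ for fixed $p\ge3$.

\medskip
\noindent{\bf Remark.} For real coefficients and complex $z$, the first level multiplies real numbers by complex ones. With $p=3$ PEAP then takes $2N+\Oh(N^{2/3})$ real multiplications, the same leading term as Goertzel's algorithm for general $z$.

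\subsection{Error analysis of PEAP}

The logarithmic errors of the table will turn out to satisfy
\begin{equation}\label{rec}
\phi_1=0,\qquad \phi_n=t_n+\frac2{n-1}\sum_{k=1}^{n-1}\phi_k,\qquad|t_n|\le\tau\quad(n\ge2).
\end{equation}
This recurrence and its solution are familiar from the analysis of Quicksort \cite{Hoa}. We need the fact that $\phi_n$ stays within a bounded distance of a linear function of $n$. It is reminiscent of Hyers' theorem on approximately additive maps \cite{Hye}.

\begin{lemat}\label{lin}
Let $\phi_1,\dots,\phi_j\in\mathbb C$ satisfy {\rm(\ref{rec})} and put $B_n=\frac2{n(n+1)}\sum_{k=1}^n\phi_k$.

{\rm(a)} $|\phi_n-nB_j|\le3\tau$ for $1\le n\le j$.

{\rm(b)} If $j\ge2$, $|\gamma'|\le\tau$ and $\gamma=(\phi_j+\gamma')/j$, then $|\gamma|\le\tau$ and $|\phi_n-n\gamma|\le3\tau$ for $1\le n\le j$.
\end{lemat}

\noindent{\it Proof.} Put $B_0=t_1=0$. By (\ref{rec}) and the definition of $B_n$,
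\[
\phi_n=t_n+nB_{n-1},\qquad B_n=B_{n-1}+\frac{2t_n}{n(n+1)}.
\]
Thus for $1\le n\le j$ and $n-1\le i\le j$
\begin{equation}\label{tel}
|\phi_n-nB_i|\le\tau+n\sum_{k=n}^i\frac{2\tau}{k(k+1)}=\Big(3-\frac{2n}{i+1}\Big)\tau .
\end{equation}
Taking $i=j$ gives (a). In (b) we have $\gamma=B_{j-1}+(t_j+\gamma')/j$, so $|\gamma-B_{j-1}|\le2\tau/j$. Moreover
\[
|B_{j-1}|\le\sum_{k=2}^{j-1}\frac{2\tau}{k(k+1)}=\Big(1-\frac2j\Big)\tau ,
\]
whence $|\gamma|\le\tau$. Finally, (\ref{tel}) with $i=j-1$ gives $|\phi_n-n\gamma|\le(3-2n/j)\tau+2n\tau/j=3\tau$. \qedbox

From now on $g,d,h_n,l_n$ denote computed quantities, and $v_n=h_n+l_n$ is their exact sum.

\begin{lemat}\label{pow}
There is an absolute constant $K$ with the following property. Suppose that $Ks\eps\le1$, that $x=v_1\ne0$ and that
\begin{equation}\label{low}
|l_n|\le(\eps+Ks\eps^2)\,|v_n|
\end{equation}
holds for $n=1$. Then the output of Algorithm 2 satisfies {\rm(\ref{low})} and $v_n=x^n\exp(\phi_n)$ for $1\le n\le s$, where the $\phi_n$ obey {\rm(\ref{rec})} with $\tau=c\eps+Ks\eps^2$.
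\end{lemat}

\noindent{\it Proof.} Let $n\ge2$ and assume the assertion for all smaller indices. Since $Ks\eps\le1$, we have $\tau\le4\eps$ and $|l_k|\le2\eps|v_k|$ for $k<n$. Only these weaker bounds are used below, so the implied constants do not depend on $K$. By taking $K$ large we also ensure that $\eps$ and $n\eps$ are small.

Put
\[
V=x^n\exp(nB_{n-1}),\qquad\psi_k=\phi_k-kB_{n-1}\quad(1\le k<n).
\]
Lemma \ref{lin}(a) gives $|\psi_k|\le12\eps$, and $\sum_k\psi_k=0$ by the definition of $B_{n-1}$. Therefore
\[
v_kv_{n-k}=V\big(1+\psi_k+\psi_{n-k}+\Oh(\eps^2)\big),
\]
and the terms of first order cancel in the mean over $k$. By the symmetry $k\leftrightarrow n-k$,
\begin{equation}\label{mean}
\begin{aligned}
\frac1{n-1}\sum_{k=1}^{n-1}(h_kh_{n-k}+2h_kl_{n-k})
&=\frac1{n-1}\sum_{k=1}^{n-1}(v_kv_{n-k}-l_kl_{n-k})\\
&=V\big(1+\Oh(\eps^2)\big).
\end{aligned}
\end{equation}

Let $h_kh_{n-k}(1+\eta_k)$, $|\eta_k|\le c\eps$, be the products computed in $d$. These products and $g$ are all equal to $V(1+\Oh(\eps))$. Hence the numbers $h_kh_{n-k}(1+\eta_k)-g$ and $2h_kl_{n-k}$ are $\Oh(\eps)V$. The remaining roundings in $d$ multiply each of them by $1+\Oh(n\eps)$. It follows that $d=\Oh(\eps)V$ and, by (\ref{mean}),
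\[
g+d=V\big(1+\bar\eta+\Oh(n\eps^2)\big),\qquad\bar\eta=\frac1{n-1}\sum_{k=1}^{n-1}\eta_k,\quad|\bar\eta|\le c\eps .
\]
Next, $h_n=(g+d)(1+\delta)$ with $|\delta|\le\eps$. So $h_n-g=d+(g+d)\delta=\Oh(\eps)V$, and both subtractions in $l_n$ commit errors $\Oh(\eps^2)V$. Thus
\begin{equation}\label{renorm}
l_n=-(g+d)\delta+\Oh(\eps^2)V,\qquad v_n=g+d+\Oh(\eps^2)V .
\end{equation}
Define $t_n=\log(v_n/V)$, with the principal logarithm, and $\phi_n=nB_{n-1}+t_n$. Then $v_n=x^n\exp(\phi_n)$, the equation in (\ref{rec}) holds, and
\[
|t_n|\le c\eps+\Oh(n\eps^2),\qquad|l_n|\le\big(\eps+\Oh(\eps^2)\big)|v_n| .
\]
Any sufficiently large $K$ exceeds the two implied constants and completes the induction. \qedbox

\begin{theor}
There is an absolute constant $C$ such that, if $Cp^2s^2\eps\le1$, the value computed by PEAP in the model {\rm(\ref{model})} satisfies
\[
\tilde w(z)=\sum_{n=0}^N[a_n(1+\mu_n)]\,[z(1+\beta)]^n,
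\]
where
\[
|\beta|\le c\,\eps+Cs\eps^2,\qquad|\mu_n|\le\big(q+p\,(4c+3)\big)\eps+Cp^2s^2\eps^2 .
\]
\end{theor}

\noindent{\it Proof.} We first find one number $\zeta=z(1+\beta)$ such that for $1\le m\le p$ and $1\le k<s$
\begin{equation}\label{table}
h_k^{(m)}=\zeta^{ks^{m-1}}(1+\theta_k^{(m)}),\qquad|\theta_k^{(m)}|\le(3c+1)\eps+\Oh(s\eps^2).
\end{equation}
If $z=0$, all entries vanish and we take $\beta=0$. Otherwise Lemma \ref{pow} applies on each level in turn, because (\ref{low}) for $n=s$ is its hypothesis for the next level. Write $x_m=v_1^{(m)}$ and $v_k^{(m)}=x_m^k\exp(\phi_k^{(m)})$. Then $x_1=z$ and $x_{m+1}=x_m^s\exp(\phi_s^{(m)})$. Define, going backwards,
\[
\gamma_{p+1}=0,\qquad\gamma_m=\frac{\phi_s^{(m)}+\gamma_{m+1}}s,\qquad\zeta_m=x_m\exp(\gamma_m).
\]
Then $\zeta_m^s=\zeta_{m+1}$, so $\zeta_m=\zeta^{s^{m-1}}$ with $\zeta=z\exp(\gamma_1)$. Lemma \ref{lin}(b), used for $m=p,\dots,1$, gives
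\[
|\gamma_m|\le\tau,\qquad|\phi_k^{(m)}-k\gamma_m|\le3\tau,\qquad\tau=c\eps+Ks\eps^2 .
\]
The first inequality yields the bound for $\beta=\exp(\gamma_1)-1$. Since $v_k^{(m)}=\zeta_m^k\exp(\phi_k^{(m)}-k\gamma_m)$, the second one and (\ref{low}) yield (\ref{table}).

Each term of $a_j^{(m)}$ is affected by at most one factor from (\ref{table}), one multiplication and one use of Algorithm 1. By Lemma \ref{sum},
\[
\tilde a_j^{(m)}=\sum_k\tilde a_{js+k}^{(m-1)}(1+\Delta_{j,k}^{(m)})\,\zeta^{ks^{m-1}},
\]
where
\[
|\Delta_{j,k}^{(m)}|\le\big((3c+1)+c+(q_m+2)\big)\eps+\Oh(s^2\eps^2).
\]
Substitute these formulae into one another. The values of $k$ met by $a_n$ are the digits of $n$ in base $s$. So $a_n$ is multiplied by $\zeta^n$ and by one factor $1+\Delta$ from each level. The moduli of these $p$ numbers $\Delta$ add up to at most
\[
E=\big(q+p(4c+3)\big)\eps+\Oh(ps^2\eps^2).
\]
As $q\le pr$, we have $E=\Oh(ps\eps)$. Hence $|\mu_n|\le\exp(E)-1=E+\Oh(p^2s^2\eps^2)$. \qedbox

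Compared with (\ref{pema}), the length $s$ of the pieces has disappeared from the bound. We can therefore keep $p$ fixed as $N$ grows, and $p=3$ gives the result stated in the introduction.

\subsection{A variant for IEEE arithmetic}

In IEEE arithmetic the errors $xy-fl(xy)$ and $x+y-fl(x+y)$ of real operations are floating-point numbers, computable in $17$ and $6$ operations, respectively (Cf. \cite{Dek} and \cite{LL}, Theorem 2). For $g=cfl(h_1h_{n-1})$ we can thus find, in $\Oh(1)$ operations, a number
\[
\pi=h_1h_{n-1}-g+\Oh(\eps^2)g .
\]
Indeed, the real and imaginary parts of $h_1h_{n-1}-g$ are each a signed sum of at most three such errors, all of size $\Oh(\eps)|g|$. Replace the formula for $d$ in Algorithm 2 by
\begin{equation}\label{dw}
d:=\pi+h_1l_{n-1}+l_1h_{n-1}.
\end{equation}
This is the known way of computing powers in doubled precision (Cf. \cite{KLM}), so the variant only combines existing devices. We record it because Theorem 4(b) shows it to be optimal up to a constant factor.

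\begin{theor}
Let $p=2$ and let $s$ be the least power of two with $s^2>N$. Then PEAP with {\rm(\ref{dw})} takes $(2+3\cdot2^{-q})N+\Oh(\sqrt N)$ operations. There is an absolute constant $C$ such that, if $CN\eps\le1$, the value computed in IEEE arithmetic satisfies
\[
\tilde w(z)=\sum_{n=0}^Na_n(1+\mu_n)z^n,\qquad|\mu_n|\le(q+2c+6)\eps+CN\eps^2 .
\]
\end{theor}

\noindent{\it Proof.} A table now costs $\Oh(s)$ operations, and $s\le2\sqrt N$. The count follows from section 3.1.

Suppose that $|l_k|\le2\eps|v_k|$ for $k=1$ and $k=n-1$, and put $V=v_1v_{n-1}$. Then (\ref{dw}) gives $d=\Oh(\eps)V$ and $g+d=V(1+\Oh(\eps^2))$. The derivation of (\ref{renorm}) is unchanged, so
\[
v_n=v_1v_{n-1}\big(1+\Oh(\eps^2)\big),\qquad|l_n|\le\big(\eps+\Oh(\eps^2)\big)|v_n|\le2\eps|v_n| .
\]
By induction, $v_k^{(m)}$ equals $z^M$, $M=ks^{m-1}$, times $M-1$ factors $1+\Oh(\eps^2)$. Only entries with $M\le N$ occur in the sums. For them (\ref{table}) holds with $\zeta=z$ and $|\theta_k^{(m)}|\le\eps+\Oh(N\eps^2)$. The rest of the proof of Theorem 1 applies with $1$ in place of $3c+1$. \qedbox

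\begin{center}
{\footnotesize Table 1: Cost and first-order constants for real data.}

\medskip
{\small
\begin{tabular}{|l|c|c|c|c|}
\hline Algorithm & Arithmetic & Operations & $A_N$ & $Z_N$\\
\hline Horner & (\ref{model}) & $2N$ & $2N$ & $0$\\
\hline PEMA(Horner), $s=2$ & (\ref{model}) & $2N+o(N)$ & $6\log_2N$ & $1$\\
\hline PEAP, $p=3$ & (\ref{model}) & $(2+3\cdot2^{-q})N+o(N)$ & $q+21$ & $1$\\
\hline PEAP, $p=2$, $q=0$ & (\ref{model}) & $\Oh(N)$ & $14$ & $1$\\
\hline Compensated Horner & IEEE & about $21N$ & $1$ & $0$\\
\hline PEAP with (\ref{dw}) & IEEE & $(2+3\cdot2^{-q})N+o(N)$ & $q+8$ & $0$\\
\hline
\end{tabular}}
\end{center}

\section{Lower bounds}

In this section the data are real and $0<\eps<1$. A {\it program} is a finite sequence of operations $+,-,\times$ that returns $w(z)$ in exact arithmetic. The operands are data, exact real constants or earlier results. Data, constants and operations are called {\it nodes}.

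A program is {\it $(A,Z)$-stable in the standard model} if (\ref{stab}) holds with $A_N=A$ and $Z_N=Z$ for all real data and all errors permitted by (\ref{model}). It is {\it $(A,Z)$-stable in IEEE arithmetic} if its constants are floating-point numbers and (\ref{stab}) holds for all floating-point data with the actual roundings.

We begin with the argument. The next theorem shows that, once $A_N=o(N)$, the value $Z_N=1$ in Theorem 1 cannot be replaced by a smaller constant.

\begin{theor}
If a program is $(A,Z)$-stable in the standard model, then
\[
Z\ge1-\frac AN-\frac\eps2 .
\]
\end{theor}

\noindent{\it Proof.} Take $a_N=z=x$ and all other coefficients zero. The exact value of each node is a polynomial $P(x)$. Let $\kappa=1+\eps$. We claim that for large $x$ the errors can be chosen so that every node with constant $P$ is computed exactly, and every other node has the value $P(\kappa x)/\kappa$. This holds for the data and the constants. For the operations we proceed in order.

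In a product of two nonconstant polynomials take the rounding factor $\kappa$. Take it also in a sum or difference of two nonconstant polynomials whose result is constant. In a sum or difference of a nonconstant $P$ and a constant $b$, the required factor is
\[
\frac{P(\kappa x)\pm b}{P(\kappa x)\pm\kappa b}.
\]
It tends to $1$ as $x\to\infty$, so it is permitted for large $x$. In all other cases make no error. This proves the claim.

The output is then $\kappa^Nx^{N+1}$, and (\ref{stab}) gives $(1+\eps)^N\le(1+A\eps)(1+Z\eps)^N$. Taking logarithms, $N(\eps-\eps^2/2)\le(A+NZ)\eps$. \qedbox

We turn to the coefficients. Call a node {\it active} if it is a coefficient $a_n$ or has an active operand. A program is {\it linear} if no product has two active operands and no sum or difference has exactly one. All algorithms in Table 1 are linear. The following lemma is a variant of the homogeneity argument of Demmel, Dumitriu and Holtz (Cf. \cite{DDH}, section 4.3.1).

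\begin{lemat}\label{hom}
A program that is $(A,Z)$-stable in the standard model can be replaced by a linear one with the same property, with no more operations and no more additions.
\end{lemat}

\noindent{\it Proof.} Regard each computed value as a polynomial in the data and the rounding errors. Replace every operation whose polynomial is zero by the constant $0$. Replace $x\pm0$ and $0\pm x$ by products $(\pm1)x$. Delete the nodes that do not lead to the output. The output is unchanged, and all remaining polynomials are nonzero.

For each node consider the set of degrees, in $(a_0,\dots,a_N)$, of its nonzero homogeneous components. For $x\pm y$ this is the union of the sets for $x$ and $y$. This is clear if $x$ and $y$ are the same node, or if neither is an operation. Otherwise the later of them, say $x$, equals $(1+\delta)x'$, where $\delta$ occurs neither in $x'$ nor in $y$. A component of $(x'\pm y)+\delta x'$ then vanishes only if the corresponding components of $x'$ and $y$ both vanish. In a product the highest degrees add, and so do the lowest. Hence neither the highest degree nor the difference between the highest and the lowest degree can decrease from an operand to the result.

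By (\ref{stab}), for fixed $z$ and all permitted errors the output is bounded by a multiple of $\sum|a_n|$. So it is homogeneous of degree $1$ in the coefficients. This holds identically, as the permitted errors fill a box with nonempty interior. Consequently every active node is homogeneous of degree $1$, while the other nodes have degree $0$. The program is therefore linear. \qedbox

\begin{theor}
For given $N,L,A,Z$ and all sufficiently small $\eps$, the following holds for every program with at most $L$ operations, of which at most $N+k$, $k\ge0$, are additions.

{\rm(a)} If the program is $(A,Z)$-stable in the standard model, then
\[
A\ge\log_2\frac N{k+1}-4 .
\]

{\rm(b)} If it is linear and $(A,Z)$-stable in IEEE arithmetic, then
\[
A\ge\frac12\log_2\frac N{k+1}-2 .
\]
This remains true if some products are left unrounded, as in a fused multiply-add.
\end{theor}

\noindent{\it Proof.} Here the implied constants depend on $N,L,A,Z$ only. By Lemma \ref{hom} we may assume in both cases that the program is linear and that all nodes lead to the output.

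\smallskip
{\it Step 1: a large tree.} Suppose that $U$ operations have one active operand and $M$ have two. The latter are additions, so $M\le N+k$. There are $N+U+M$ active nodes other than the output. Each is used at least once, and together they are used $U+2M$ times. So at most $M-N\le k$ of them are used more than once. Call these nodes and the output {\it roots}.

From each $a_n$ a unique path leads to a first root, which may be $a_n$ itself. Hence there is a set $I$ of indices in $[N/2,N]$ with a common first root and
\begin{equation}\label{big}
|I|\ge\frac N{2(k+1)} .
\end{equation}
Their paths form a tree $T$ with leaves $a_n$, $n\in I$. These leaves influence the rest of the program only through the root of $T$. In particular, an operand that enters $T$ from outside does not depend on them. Call a node of $T$ a {\it fork} if both its operands lie in $T$. Every fork is an addition.

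From now on $z=1$ and $a_n=0$ for $n\notin I$. Then all active operands entering $T$ from outside vanish. So an operation in $T$ that is not a fork multiplies its operand in $T$ by a number independent of the coefficients, and possibly rounds.

For distinct $m,n\in I$, let $f(m,n)$ be the number of forks on the path from $a_m$ before it meets the path from $a_n$. We shall show that
\begin{equation}\label{pair}
n\,f(m,n)+m\,f(n,m)\le D\,(m+n),
\end{equation}
where $D=A+\Oh(\eps)$ in case (a) and $D=2A+\Oh(\eps)$ in case (b).

We use data with $a_m=n$, $a_n=-m$ and all other coefficients $\Oh(\eps)$. For them the perturbation of $z$ has no effect of first order, because
\[
n(1+\beta)^m-m(1+\beta)^n=n-m+\Oh(\eps^2).
\]
Thus (\ref{stab}) implies
\begin{equation}\label{fwd}
|\tilde w(1)-w(1)|\le A(m+n)\eps+\Oh(\eps^2).
\end{equation}

\smallskip
{\it Step 2: proof of {\rm(\ref{pair})} in case {\rm(a)}.} Let the other coefficients be zero. Choose the rounding factor $1+\eps$ at the forks counted by $f(m,n)$, the factor $1-\eps$ at those counted by $f(n,m)$, and $1$ elsewhere. The second operand of each of these forks is zero, so the effect is that of rescaling $a_m$ and $a_n$ in an exact computation:
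\[
\tilde w(1)=n(1+\eps)^{f(m,n)}-m(1-\eps)^{f(n,m)} .
\]
Now (\ref{pair}) follows from (\ref{fwd}).

\smallskip
{\it Step 3: proof of {\rm(\ref{pair})} in case {\rm(b)}.} Consider a fork and two leaves $a_i$, $a_j$ whose paths meet there. If the other leaves leading to this fork are zero, its value is $fl(x(a_i)+y(a_j))$, where
\[
x(a)=\lambda a\,(1+\Oh(\eps)),\qquad y(a)=\lambda'a\,(1+\Oh(\eps)).
\]
Here $\lambda$ and $\lambda'$ are the products of the multipliers and signs along the two paths. They are nonzero, since otherwise a single coefficient equal to $1$ would give the output $0$.

We claim that
\begin{equation}\label{lam}
\lambda'=\lambda\,(1+\Oh(\eps)).
\end{equation}
Let all coefficients except $a_i$ and $a_j$ vanish. For $(a_i,a_j)=(0,1)$ the fork has the value $v=fl(y(1))=\lambda'(1+\Oh(\eps))$. Now take
\[
a_i=fl(v/\lambda),\qquad a_j=fl\big((v-x(a_i))/\lambda'\big)=\Oh(\eps),
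\]
where each quotient is formed exactly and rounded once. Then $x(a_i)+y(a_j)=v(1+\Oh(\eps^2))$, which rounds to $v$ for small $\eps$. So both sets of data give the same output. By (\ref{stab}), $1+\Oh(\eps)=a_i(1+\Oh(\eps))+\Oh(\eps)$. Hence $a_i=1+\Oh(\eps)$, which proves (\ref{lam}).

Return to $a_m=n$, $a_n=-m$, with the other coefficients zero; these are floating-point numbers for small $\eps$. At each fork counted by $f(m,n)$ choose one leaf $a_j$ leading to the operand off the path from $a_m$. The operand on the path contributes $x=\lambda n(1+\Oh(\eps))$. The real numbers $y$ with $fl(x+y)=fl(x)$ form an interval that contains $0$, and its length lies between $\eps|fl(x)|$ and $2\eps|fl(x)|$. Divide its endpoints by $\lambda'$, shrink them by a suitable factor $1-\Oh(\eps)$ and round. By (\ref{lam}) we obtain floating-point numbers $a_j^-,a_j^+=\Oh(\eps)$ such that both $y(a_j^\pm)$ lie in the interval and
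\[
a_j^+-a_j^-\ge n\eps-\Oh(\eps^2).
\]
Do the same at the forks counted by $f(n,m)$, where the bound is $m\eps-\Oh(\eps^2)$. The chosen leaves lie in disjoint subtrees.

Give all chosen leaves the values $a_j^+$, or give them all the values $a_j^-$. By induction along the two paths, no value on them changes. So the two outputs are equal. The two exact values of $w(1)$ differ by at least
\[
\big(n\,f(m,n)+m\,f(n,m)\big)\eps-\Oh(\eps^2).
\]
Applying (\ref{fwd}) to both sets of data gives (\ref{pair}).

\smallskip
{\it Step 4: counting the leaves.} We may take the same $D\ge0$ for all pairs. Choose $m\in I$ whose path to the root has the most forks. Number these forks $i=0,1,\dots$, starting from $a_m$, and let $T_i$ be the subtree that supplies the other operand of fork $i$. If $a_n$ is a leaf of $T_i$, then $f(m,n)=i$, and $f(n,m)\le i$ by the choice of $m$. For $i>D$, (\ref{pair}) and $n/m\ge1/2$ also give
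\[
f(n,m)\le D-(i-D)/2 .
\]
A binary tree with at most $h$ forks on each path has at most $2^h$ leaves. Therefore
\[
|I|\le1+\sum_{0\le i\le D}2^i+\sum_{i>D}2^{D-(i-D)/2}\le\Big(2+\frac1{1-2^{-1/2}}\Big)2^D<6\cdot2^D .
\]
By (\ref{big}), $D>\log_2\frac N{k+1}-\log_212$. Since $\log_212<4$, both assertions follow for small $\eps$. \qedbox

In particular, the logarithm in (\ref{pema}) is unavoidable with the $N$ additions that PEMA uses, and a bounded $A_N$ requires a number of extra additions proportional to $N$. More precisely, let $A^*(N,k)$ be the infimum of the numbers $A$ for which some program with at most $N+k$ additions is $(A,Z)$-stable in the standard model, for some $Z$ and all small $\eps$.

\begin{corol}
Fix $0<\alpha<1$ and an integer $p>2/\alpha$. For all large $N$ and all $k$ with $N^\alpha\le k\le N$,
\[
\log_2\frac Nk-5\;\le\;A^*(N,k)\;\le\;\log_2\frac Nk+7p+4 .
\]
The upper bound is achieved with $N+o(k)$ multiplications and $Z_N=1+o(1)$ as $\eps\to0$.
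\end{corol}

\noindent{\it Proof.} The lower bound follows from Theorem 4(a) and $k+1\le2k$. For the upper bound take the least power of two $s$ with $s^p>N$, and $q=\lceil\log_2(6N/k)\rceil$. For large $N$ we have $2^q\le N<s^p$, so $q$ is admissible. Moreover $3N/2^q\le k/2$ and $2ps^2\le8pN^{2/p}=o(k)$. It remains to apply (\ref{cost}) and Theorem 1 with $c=1$, noting that $q<\log_2(N/k)+4$. \qedbox

\bigskip
\noindent{\large\bf Appendix. Error analysis of the summation algorithm}
\bigskip

\noindent We prove Lemma \ref{sum}. Let $y_i$, $\sigma_i$, $\rho_i$ denote the computed quantities, and put $X=\sum|x_j|$, $Y=\sum|y_i|$. The case $X=0$ is trivial. Within its block each $x_j$ passes through at most $q$ additions, so
\begin{equation}\label{blocks}
\Big|\sum_iy_i-\sum_jx_j\Big|\le\big((1+\eps)^q-1\big)X,\qquad Y\le(1+\eps)^qX .
\end{equation}
Write $\sigma_i=\sigma_{i-1}+y_i+e_i$ for $i\ge2$. Then $|e_i|\le\eps(1+\eps)^bY\le3\eps Y$. For some $|\delta_i|,|\delta_i'|\le\eps$,
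\[
\rho_i=\big(y_i-(y_i+e_i)(1+\delta_i)\big)(1+\delta_i')=-e_i-y_i\delta_i+\Oh(\eps^2)Y .
\]
In particular $\rho_i=\Oh(\eps)Y$, so the computed sum $R$ of the $\rho_i$ differs from their exact sum by $\Oh(b^2\eps^2)Y$. Since $\sigma_b=\sum y_i+\sum e_i$, we get
\[
\sigma_b+R=\sum_{i=1}^by_i-\sum_{i=2}^by_i\delta_i+\Oh(b^2\eps^2)Y .
\]
The last addition contributes an error of at most $\eps|\sigma_b+R|$. Hence
\[
\Big|\tilde S-\sum_iy_i\Big|\le\big(2\eps+\Oh(b^2\eps^2)\big)Y .
\]
Together with (\ref{blocks}) and $b,q\le s$, this shows that $F=\tilde S-\sum x_j$ satisfies
\[
|F|\le\big((q+2)\eps+\Oh(s^2\eps^2)\big)X .
\]
It remains to put $\theta_j=F\,\overline{x_j}/(|x_j|X)$ for $x_j\ne0$, and $\theta_j=0$ otherwise. \qedbox

\end{document}
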